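# Stochastic multilevel optimization of unbounded depth: sharp precision and sample exponents in the weak-coupling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each level added to a hierarchical optimization problem brings one more derivative into the adjoint gradient, and it has been asked which levels bear the resulting demand for precision. We answer this question for weakly coupled hierarchies of arbitrary depth and dimension. Each follower minimizes a strongly convex function plus a coupling term of weight $\beta$. Dependence on earlier and later decisions decays at rates $\rho<1$ and $\beta$, and derivatives of order $k$ in the followers' variables grow at most like $M^kk!\,q^{k^2/2}$. We show that small coupling makes every depth well posed if and only if $q\rho<1$. In that case, let $p=\log(1/(q\rho))/\log q$. We determine the precision required at each level, with exponents that are sharp as $\beta\to0$. For an $\epsilon$-accurate adjoint gradient, it tightens to $\epsilon^{1+1/p}$ at depth of order $\sqrt{\log(1/\epsilon)}$, and levels beyond depth $O(\log(1/\epsilon))$ can be ignored. If the leader's reduced objective has a Lipschitz gradient, then for every $\eta>0$ and all sufficiently small $\beta$ we find an $\epsilon$-stationary point with $O(\epsilon^{-4-2/p-\eta})$ stochastic gradients, whatever the depth and dimensions. In the worst case over depths, every algorithm needs $\epsilon^{-4-2/p+o(1)}$.

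## 1 Introduction

In multilevel optimization (MLO), a sequence of decision makers act in turn, each anticipating the optimal reactions of those who follow. Such models arise in hyperparameter tuning, adversarial learning and sequential planning. Anticipation consumes smoothness: the gradient of a trilevel problem already contains third derivatives of the last objective.

Giovannelli, Kent and Vicente [1] analyzed a stochastic gradient method for three levels, and their analysis asks much more of the last level than of the middle one. They left open what happens in a general hierarchy. Does more accuracy at one level force more precision at all levels below it, or does the last level carry the whole burden?

We study this question for the problem

$$
\begin{aligned}
\min_{x_1}\ & f_1(x_1,z_2)\\
\text{s.t. }& x_\ell\ \text{minimizes}\ \ g_\ell(s_\ell)+\beta\,h_\ell(s_\ell,z_{\ell+1}),\qquad \ell=2,\dots,L,
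\end{aligned}\tag{MLO}
$$

where level $\ell$ takes $x_1,\dots,x_{\ell-1}$ as given and replaces $x_{\ell+1},\dots,x_L$ by their optimal reactions. Here $x_\ell\in\mathbb R^{d_\ell}$ and

$$
s_\ell=(x_\ell,\rho x_{\ell-1},\dots,\rho^{\ell-1}x_1),\qquad z_\ell=(x_\ell,\beta x_{\ell+1},\dots,\beta^{L-\ell}x_L),
$$

with $z_{L+1}$ empty. Level 1 is the *leader* and the others are *followers*. Every objective may depend on every variable. The rates $\rho,\beta\in(0,1)$ do not shrink with the depth $L$ or with the target accuracy.

### 1.1 Multilevel optimization in the literature

For two levels with a strongly convex follower, the cost of finding an $\epsilon$-stationary point from stochastic gradients is now understood. Under standard smoothness the exponent is 6, with the lower bound due to Gu, Wu and Yang [2]. Under smoothness of integer order $p$ in the follower's variable, high-order finite differences give the exponent $4+2/p$ [3], which Pan and Yang [4] proved optimal. The single-level exponent is 4 [5].

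**Deeper hierarchies.** The trilevel method of [1] uses stochastic derivatives up to order three, and its parameter choices amount to order $\epsilon^{-8}$ gradients at the last level. Sato, Tanaka and Takeda [6] unroll the followers' iterations, with a cost bound that is factorial in the depth. Gu and Chen [7] use implicit differentiation, and their general convergence bound assumes bounds on the derivatives of the reactions and contains a factor $L^L$. Wang and Ma [8] give a deterministic first-order method for chains in which followers do not anticipate later levels. These works do not assume weak coupling, so their hypotheses and ours are not comparable. They do not determine the precision that each level requires.

**Sources of the techniques.** The loss of a derivative at each level also occurs in the generalized Euler equation of time-inconsistent control. There, equilibria can be non-unique and numerically unstable [9, 10], and Judd [11] studied them by perturbation in Banach spaces. Our linearized hierarchy is governed by the pantograph operator $u\mapsto u'(\rho\,\cdot)$, for which growth on the scale $e^{c\log^2}$ is classical [12]. We use Cauchy majorants, the $q$-Gevrey scale and $q$-Borel transform [13], and Taylor-mode and reverse-mode differentiation [14]. High-order finite differences were brought to bilevel problems in [3]. Our nonconvex lower bound builds on a hard function from [4], whose bilevel construction also uses a sinusoidal coupling.

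### 1.2 Contributions of this paper

Assume that $g_\ell$ is strongly convex in $x_\ell$ and that derivatives of order $k$ in the followers' variables grow at most like $M^kk!\,q^{k^2/2}$, with $q>1$. Section 3.1 gives the exact conditions. Put

$$
\theta=\frac{\log q}{\log(1/\rho)},\qquad p=\frac{1-\theta}{\theta}.
$$

1. **A regularity threshold.** Some $\beta>0$ guarantees unique reactions at all depths if and only if $q\rho<1$ (Theorem 3.1).
2. **The precision required at each level.** For $q\rho<1$, we bound from above and below the effect of an error at any given level. The exponents match as $\beta\to0$ (Theorem 3.2). In a sufficiently deep hierarchy, neither alternative in the question of [1] holds: the burden falls on an intermediate band of levels.
3. **The sample complexity.** For a smooth reduced objective, the optimal exponent, uniformly over depths and dimensions, tends to $4+2/p$ as $\beta\to0$. If that objective is also strongly convex, the limit is $2+2/p$ (Theorems 3.3 and 3.4).

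In this limit, an arbitrarily deep hierarchy has the same sample exponent as a bilevel problem with smoothness of order $p$, where $p$ can now be any positive real number.

## 2 Multilevel optimization

A tuple is measured by the largest Euclidean norm of its blocks. Gradients are taken with respect to the weighted arguments $s_\ell,z_\ell$ and measured in the dual norm, which is the sum of the block norms. Higher derivatives carry the induced multilinear norms.

We write $s_\ell=(y,\bar s)$, where $y=x_\ell$ and $\bar s=\rho s_{\ell-1}$. A *follower direction* is a direction whose leader block is zero, and $D_\circ$ denotes differentiation along such directions.

Starting from the empty map $Z_{L+1}$, define for $\ell=L,\dots,2$

$$
\begin{aligned}
\psi_\ell(s)&=h_\ell(s,Z_{\ell+1}(s)),& r_\ell(s)&=\operatorname*{argmin}_y\,(g_\ell+\beta\psi_\ell)(y,\rho s),\\
T_\ell(s)&=(r_\ell(s),\rho s),& Z_\ell&=(r_\ell,\ \beta Z_{\ell+1}\circ T_\ell).
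\end{aligned}\tag{2.1}
$$

When the minimizers are unique and differentiable, MLO reduces to minimizing $F(x)=f_1(x,Z_2(x))$. Its adjoint gradient is

$$
\nabla F=\nabla_xf_1+DZ_2^\top\nabla_zf_1.\tag{2.2}
$$

A point is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$. Let $\Phi_\ell(y,\bar s)=y-\gamma\nabla_yg_\ell(y,\bar s)$, where $\gamma=M^{-2}$. The optimality condition of level $\ell$ is

$$
r_\ell=\Phi_\ell\circ T_\ell-\gamma\beta\,(\nabla_y\psi_\ell)\circ T_\ell.\tag{2.3}
$$

### 2.1 The multilevel stochastic gradient method

The method iterates (2.3). It applies the chain rule exactly and uses finite differences only on the gradients of $g_\ell$ and $h_\ell$.

A *jet of order $j$* is a polynomial $x=\sum_{S\subseteq\{1,\dots,j\}}x_S\prod_{i\in S}t_i$ with vector coefficients, in commuting variables satisfying $t_i^2=0$. It is a *point jet* if $x_S$ is a follower direction for all $S\ne\emptyset$. Maps and their derivatives are evaluated on point jets by their finite Taylor expansions at the base point $x_\emptyset$.

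An *implementation* of a map $u$ consists of two routines acting on jets. The value routine $\tilde u(x)$ approximates $u(x)$, and the adjoint routine $\tilde u^*(x,w)$ approximates $Du(x)^\top w$. Linear maps are implemented exactly, and sums and tuples term by term. We use two further rules.

- **Composition.** The routines for $u\circ v$ are $\tilde u(\tilde v(x))$ and $\tilde v^*(x,\tilde u^*(\tilde v(x),w))$.
- **Partial gradient.** For scalar $u$ and a follower block $y$, the value routine for $\nabla_yu$ returns the $y$-block of $\tilde u^*(x,1)$. The adjoint routine returns the coefficient of a new variable $t_{j+1}$ in $\tilde u^*(x+t_{j+1}w,1)$, with $w$ placed in the $y$-block.

For $\phi\in\{g_\ell,h_\ell\}$ we take $\tilde\phi^*(x,w)=\tilde G(x)w$, where $\tilde G$ is a *gradient routine* such as Algorithm 1. Values of $\phi$ are never requested. Below, $a_{ki}$ is the coefficient of $t^k$ in the $i$th Lagrange polynomial for the nodes $0,1,\dots,K$.

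> **Algorithm 1 (stochastic gradient of $\phi$ on a point jet $x$).** Parameters $K,b$.
>
> 1. Let $\tilde G_\emptyset$ be the average of $b$ stochastic gradients at $x_\emptyset$.
> 2. For $S\ne\emptyset$ and $1\le k\le K$, let $W_{S,k}$ be the sum of $\prod_i\|x_{J_i}\|$ over the partitions $\{J_1,\dots,J_k\}$ of $S$.
> 3. If $W_{S,k}>0$, draw a partition with probability proportional to this product, and independent uniform signs $\varepsilon_i$. With $v=\frac1k\sum_i\varepsilon_ix_{J_i}/\|x_{J_i}\|$, form
> $$\mathcal D=k^kq^{Kk}\,\varepsilon_1\cdots\varepsilon_k\sum_{i=0}^Ka_{ki}\,\nabla\phi(x_\emptyset+iq^{-K}v;\xi_i).$$
> Let $\bar{\mathcal D}_{S,k}$ be the average of $b$ independent copies.
> 4. Return $\tilde G$, where $\tilde G_S=\sum_kW_{S,k}\bar{\mathcal D}_{S,k}$.

> **Algorithm 2 (implementations of the reactions).** Let $m=\lceil(2/\gamma)\log(1/\beta)\rceil$. All routines of $\tilde r^0_\ell$ and $\tilde Z^0_\ell$ return zero. Given index $n$, define:
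>
> 1. $\tilde T^n_\ell=(\tilde r^n_\ell,\rho\,\mathrm{id})$ and $\tilde\psi^n_\ell=\tilde h_\ell\circ(\mathrm{id},\tilde Z^n_{\ell+1})$.
> 2. $\tilde y_0=\tilde r^n_\ell$ and $\tilde y_{i+1}=\tilde\Phi_\ell\circ(\tilde y_i,\rho\,\mathrm{id})-\gamma\beta\,(\nabla_y\tilde\psi^n_\ell)\circ\tilde T^n_\ell$ for $i<m$.
> 3. $\tilde r^{n+1}_\ell=\tilde y_m$ and $\tilde Z^{n+1}_\ell=(\tilde r^{n+1}_\ell,\ \beta\tilde Z^n_{\ell+1}\circ\tilde T^n_\ell)$.

Note that $\tilde Z_2^n$ queries only levels $2,\dots,n+1$.

> **Algorithm 3 (multilevel stochastic gradient, MSG).** Start at $x^0=0$. For $i=0,1,\dots$:
>
> 1. Choose $n,K,b$ as in Appendix C.4. Discard the levels below $n+1$ and fix their variables at zero.
> 2. Average $b$ stochastic gradients of $f_1$ at $(x^i,\tilde Z_2^n(x^i))$ to obtain $(w_x,w_z)$. Form the estimate $w_x+\tilde Z_2^{n*}(x^i,w_z)$.
> 3. Repeat Step 2 independently $O(\log((i+2)/\zeta))$ times. Let $\tilde g^i$ be an estimate within $\epsilon/6$ of more than half of the estimates, or any estimate if there is none.
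> 4. If $\|\tilde g^i\|\le3\epsilon/4$, return $x^i$. Otherwise set $x^{i+1}=x^i-\tilde g^i/L_F$.

## 3 Convergence analysis of the MSG method

### 3.1 Assumptions on the multilevel problem

Fix $M\ge3$, $q>1$ and $0<\rho<1$. The first assumption makes the reactions $\rho$-Lipschitz when $\beta=0$.

**Assumption 3.1 (Convexity).** For every follower, $\nabla^2_{yy}g_\ell\succeq I$ and $\|\nabla^2_{y\bar s}g_\ell\|\le1$ everywhere, and $\|\nabla_yg_\ell(0)\|\le M$.

As in [3, 4], high-order smoothness is needed only in the followers' variables.

**Assumption 3.2 (Regularity).** All partial derivatives of $g_\ell$ and $h_\ell$ containing at most one differentiation in the leader block exist and are continuous. With $\mu_k=M^{k+1}q^{k(k-1)/2}$,

$$
\|D_\circ^k\nabla g_\ell\|\le k!\,\mu_k\quad(k\ge1),\qquad\|D_\circ^k\nabla h_\ell\|\le k!\,\mu_k\quad(k\ge0).
$$

A problem is *fully regular* if these bounds hold with $D$ in place of $D_\circ$.

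**Assumption 3.3 (Leader).** The function $f_1$ is $C^1$, $\|\nabla_zf_1\|\le M$, and $\nabla f_1$ is $M$-Lipschitz in $z$.

The last two assumptions are used only for the complexity results.

**Assumption 3.4 (Reduced objective).** The gradient $\nabla F$ is $L_F$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 3.5 (Stochastic estimates).** An oracle call selects a point and one of the functions $f_1,g_\ell,h_\ell$. It returns an unbiased estimate of that function's gradient, with Euclidean variance at most $\sigma^2$, using fresh randomness.

Constants $C$ may change from line to line. They depend only on $M,q,\rho$ and the tolerance $\eta$ introduced below. In particular, they do not depend on $\beta$, the depth or the dimensions.

### 3.2 Well-posedness and the precision required at each level

In [1], strong convexity of the reduced middle-level objective is a hypothesis. Our first result determines when it follows from the data at all depths.

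**Theorem 3.1 (Regularity threshold).**

(i) *If $q\rho<1$, there is $\beta_0=\beta_0(M,q,\rho)>0$ with the following property. Under Assumptions 3.1–3.2 with $\beta\le\beta_0$, every function $g_\ell+\beta\psi_\ell$ is $\frac12$-strongly convex in $y$, and $\|D_\circ^kDZ_\ell\|$ is bounded in terms of $k,M,q,\rho$ alone. For fully regular problems the same holds for $\|D^{k+1}Z_\ell\|$.*

(ii) *If $q\rho\ge1$, then for every $\beta\in(0,1)$ and all large $L$ there is a fully regular problem with scalar variables, satisfying Assumptions 3.1–3.2, in which some follower has two optimal reactions to the same earlier decisions.*

In case (i), if the problem is fully regular and $\nabla f_1$ is $M$-Lipschitz, then $\nabla F$ is automatically $C$-Lipschitz.

Let $\mathcal E_\ell(\delta)$ be the largest change in the adjoint gradient that an error $\delta$ at level $\ell$ can cause. Precisely, it is the supremum of $\|\nabla F(x)-\nabla\bar F(x)\|$ over all $x$ and all pairs of problems, of any depth and dimensions, with two properties. Both satisfy Assumptions 3.1–3.3, and they differ only at level $\ell$, where $\|\nabla g_\ell-\nabla\bar g_\ell\|\le\delta$ and $\|\nabla h_\ell-\nabla\bar h_\ell\|\le\delta$ everywhere.

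**Theorem 3.2 (Precision at each level).** *Let $q\rho<1$ and $\eta>0$. There are $\beta_0,\delta_0,C>0$, with $C\beta_0\le\frac12$, such that for all $\beta\le\beta_0$, $\delta\le\delta_0$ and $\ell\ge2$,*

$$
(\rho\beta)^{\ell-1}\,\delta^{\,1-\theta\lambda(2-\lambda)+\eta}\ \le\ \mathcal E_\ell(\delta)\ \le\ (C\beta)^{\ell-2}\,\delta^{\,1-\theta\lambda(2-\lambda)-\eta},\tag{3.1}
$$

*where*

$$
\lambda=\min\Big\{1,\ \ell\sqrt{\tfrac{\log(1/\rho)}{2\theta\log(1/\delta)}}\Big\}.
$$

*Moreover, if two problems with the same variables satisfy Assumptions 3.1–3.3 and agree on levels $1,\dots,N$, then*

$$
\|\nabla F(x)-\nabla\bar F(x)\|\le C(1+\|x\|)(C\beta)^{N-1}.\tag{3.2}
$$

To interpret the theorem, fix $x$ and $\beta$, ask for accuracy $\epsilon$ in $\nabla F(x)$, and ignore $\eta$. Levels at bounded depth need precision $\epsilon$. The requirement then tightens until it reaches $\epsilon^{1+1/p}$ at depth

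$$
\ell_*(\epsilon)=\sqrt{\frac{2\log(1/\epsilon)}{p\log(1/\rho)}}.
$$

It keeps this exponent while $\ell=o(\log(1/\epsilon))$ and relaxes afterwards. Beyond depth $O(\log(1/\epsilon))$, the levels need not be queried at all.

The mechanism is visible in the examples of Appendix E. Each level differentiates an oscillating error, which multiplies its amplitude by its frequency, and contracts its argument, which multiplies the frequency by $\rho$. The error grows on its way up until its frequency has been used up.

### 3.3 Convergence of the MSG method and lower bounds

**Theorem 3.3 (Convergence of MSG).** *Let $q\rho<1$ and $\eta>0$. There is $\beta_0=\beta_0(M,q,\rho,\eta)>0$ such that the following holds under Assumptions 3.1–3.5 with $\beta\le\beta_0$. For $\epsilon,\zeta\in(0,1)$, with probability at least $1-\zeta$, MSG returns an $\epsilon$-stationary point after*

$$
O\big(\epsilon^{-4-2/p-\eta}\log(2/\zeta)\big)
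$$

*oracle calls. If $F$ is also strongly convex, the bound is $O(\epsilon^{-2-2/p-\eta}\log(2/\zeta))$. The hidden constants depend only on $M,q,\rho,\beta,\eta,\sigma,L_F,\Delta$ and, in the second case, the modulus of convexity.*

**Theorem 3.4 (Lower bounds).** *Let $q\rho<1$ and $\sigma>0$, and fix any $\beta>0$ allowed by Theorem 3.1(i). As $\epsilon\to0$, there is a level $\ell=(1+o(1))\ell_*(\epsilon)$ such that the following holds at every depth $L\ge\ell$. Consider randomized algorithms that return an $\epsilon$-stationary point with probability at least $2/3$ under Assumptions 3.1–3.5, with $\Delta=1$ and $L_F$ a sufficiently large numerical constant.*

(i) *Every such algorithm needs at least $\epsilon^{-4-2/p+o(1)}$ oracle calls in the worst case.*

(ii) *Even on fully regular problems with scalar variables and $\frac12\le F''\le\frac32$, it needs at least $\epsilon^{-2-2/p+o(1)}$ expected calls at level $\ell$ alone, in the worst case.*

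**Remark 3.1.** Suppose the derivative bounds in Assumption 3.2 hold with $M_0^{k+1}(k!)^a$ on the right, for some $a\ge1$. This includes uniformly analytic data. The assumption then holds for every $q>1$ with a suitable $M$. For sufficiently weak coupling, Theorem 3.3 gives the exponent $4+\eta$ at all depths, while 4 is already necessary for one level [5].

## 4 Conclusion

For weakly coupled hierarchies, the single number $\theta=\log q/\log(1/\rho)$ decides whether all depths are well posed. In the weak-coupling limit it also determines the exponents for the precision required at each level and for the sample complexity. In a sufficiently deep hierarchy, the most demanding levels are intermediate ones.

The results have limitations. The upper and lower exponents meet only as $\beta\to0$, and we do not determine the optimal exponent at a fixed coupling. Our admissible $\beta_0$ is small and the constants in MSG are large, so we make no claim about practical performance. Constraints and strongly coupled hierarchies remain open.

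# Technical Appendices

## A Differentiation with inexact routines

All power series below are formal and have nonnegative coefficients. We write $[t^k]A$ for a coefficient and $\preceq$ for coefficientwise inequality. For a jet $x$, let

$$
|x|=\sum_S\|x_S\|\prod_{i\in S}t_i,\qquad\langle x\rangle=|x|-\|x_\emptyset\|.
$$

All maps considered have the differentiability stated in Assumption 3.2. If the value of a map has a leader block, that block is a fixed multiple of the leader block of the argument and is computed exactly. For fully regular problems, the arguments also apply with every direction declared a follower direction.

A series $A$ with $A(0)=0$ is a *majorant* of $u$ if $\|D_\circ^{k-1}Du\|\le k!\,[t^k]A$ everywhere, for all $k\ge1$. Let $x,x'$ be point jets with the same leader block, and let $\langle x\rangle,\langle x'\rangle\preceq a$, where $a$ has no constant term. Taylor expansion, and integration along the segment from $x$ to $x'$, give

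$$
\begin{aligned}
\langle u(x)\rangle&\preceq A(a),&|u(x')-u(x)|&\preceq A'(a)|x'-x|,\\
|Du(x)|&\preceq A'(a),&|Du(x')-Du(x)|&\preceq A''(a)|x'-x|.
\end{aligned}\tag{A.1}
$$

Conversely, the bound on $|Du(x)|$ for the jets $x_\emptyset+\sum_it_iv_i$ implies that $A$ is a majorant. By the chain rule, majorants therefore compose. This also holds at a single point and up to a fixed order.

An implementation of $u$ has *type $(A,E)$* on a set $\Omega$ if $A$ is a majorant of $u$ and every call with $x_\emptyset\in\Omega$ satisfies, with $a=\langle x\rangle$,

$$
\begin{aligned}
\langle\tilde u(x)\rangle&\preceq A(a),&|\tilde u(x)-u(x)|&\preceq E(a),\\
|\tilde u^*(x,w)|&\preceq A'(a)|w|,&|\tilde u^*(x,w)-Du(x)^\top w|&\preceq E'(a)|w|.
\end{aligned}
$$

Different calls need not be consistent, and $\tilde u^*$ need not be linear in $w$.

**Lemma A.1.**

(i) *Let $\tilde u,\tilde v$ have types $(A_u,E_u)$ and $(A_v,E_v)$, and let the base points returned by $\tilde v$ lie in the set where the type of $\tilde u$ holds. Their composition has type*
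$$\big(A_u(A_v),\ E_u(A_v)+A_u'(A_v)E_v\big).$$

(ii) *If a scalar $\tilde u$ has type $(A,E)$, its partial gradient has type $(A'-A'(0),E')$.*

(iii) *Types add under sums. A linear map of norm at most $c$ has type $(ct,0)$. A tuple in the maximum norm has any type that dominates the types of its components.*

**Proof.** (i) Put $c=A_v(a)$. The two size bounds follow by substitution. Adding and subtracting $u(\tilde v(x))$ and using (A.1) bounds the value error by $E_u(c)+A_u'(c)E_v(a)$. Next, $\tilde w=\tilde u^*(\tilde v(x),w)$ satisfies

$$
|\tilde w|\preceq A_u'(c)|w|,\qquad|\tilde w-Du(v(x))^\top w|\preceq\big(E_u'(c)+A_u''(c)E_v(a)\big)|w|.
$$

Adding and subtracting $Dv(x)^\top\tilde w$ bounds the adjoint error by

$$
\Big(E_v'(a)A_u'(c)+A_v'(a)\big(E_u'(c)+A_u''(c)E_v(a)\big)\Big)|w|.
$$

The bracket is the derivative of the claimed error series at $a$.

(ii) The majorant and the value bounds follow from the definitions. We have $\langle x+t_{j+1}w\rangle=a+t_{j+1}|w|$, and for any series $U$,

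$$
U'(a+t_{j+1}|w|)=U'(a)+t_{j+1}U''(a)|w|.
$$

By symmetry of mixed derivatives, the coefficient of $t_{j+1}$ in $\nabla u(x+t_{j+1}w)$ is $D(\nabla_yu)(x)^\top w$. Taking $U=A$ and $U=E$ gives the adjoint bounds.

(iii) Use the triangle inequality and the fact that the dual of the maximum norm is the sum norm. ∎

## B Discussion of the convergence analysis

In Appendices B–D, assume $q\rho<1$ and fix $Q\in(q,1/\rho)$ and $\rho_1\in(\rho,1/Q)$. They will be chosen in terms of $q,\rho,\eta$. For a series $U$, define

$$
\widehat U(t)=\sum_k([t^k]U)\,Q^{-k(k-1)/2}t^k.
$$

This transform satisfies

$$
\widehat{UV}\preceq\widehat U\widehat V,\qquad\widehat{U(V)}\preceq\widehat U(\widehat V)\ \text{ if }V(0)=0,\qquad\widehat{U'}(t)=(\widehat U)'(Qt).\tag{B.1}
$$

The first two follow from $\binom{i+j}2\ge\binom i2+\binom j2$ and from $\binom{k_1+\dots+k_j}2\ge\binom j2+\sum_i\binom{k_i}2$ for $k_i\ge1$. The third is a direct computation. Nonnegativity of the coefficients also gives

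$$
(\widehat U)^{(i)}(a)\le i!\,\widehat U(b)/(b-a)^i\qquad(0\le a<b).\tag{B.2}
$$

Thus differentiation dilates the argument by $Q$, while composition with a reaction will shrink it by $\rho_1$. Since $Q\rho_1<1$, the derivative lost at each level can be recovered.

Let

$$
\nu=\gamma(\rho_1-\rho)/2,\qquad\mu(t)=\sum_{k\ge0}\mu_kt^k,\qquad A^0(t)=t+\sum_{k\ge2}\gamma^{1-k}\mu_kt^k.
$$

The transforms of $\mu$ and $A^0$ are entire because $q<Q$. Fix $\tau\in(0,\gamma/3]$ with $(\widehat{A^0})'(\tau)\le1+\nu/2$.

A gradient routine for $\phi$ has *error $R$* if $|\tilde G(x)-\nabla\phi(x)|\preceq R(\langle x\rangle)$ at every call. Suppose both routines at level $\ell$ have error $R_\ell$, with $\widehat{R_\ell}(1)\le\nu/3$. Exact routines correspond to $R_\ell=0$. Put

$$
A_\ell=A^0+\gamma R_\ell(t/\gamma)-\gamma R_\ell(0),\qquad H_\ell=\int_0^t(\mu+R_\ell).
$$

By (B.2) and the choice of $\tau$,

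$$
(\widehat{A_\ell})'(\tau)\le1+\nu,\qquad\widehat{H_\ell}(1)\le\widehat{H_\ell'}(1)\le C.\tag{B.3}
$$

The next two lemmas hold under Assumptions 3.1–3.2, for all $\beta$ below a constant depending only on $M,q,\rho,Q,\rho_1$.

**Lemma B.1 (Uniform majorants).** *There are series without constant term, with $Y_{L+1}=0$ and $P_\ell\succeq\rho t$, such that*

$$
\begin{aligned}
\Psi_\ell&=H_\ell(t+Y_{\ell+1}),&V_\ell&=(1-\gamma)P_\ell+\gamma\rho t,\\
P_\ell&=A_\ell(V_\ell)+\gamma\beta\big(\Psi_\ell'(P_\ell)-\Psi_\ell'(0)\big),&Y_\ell&=P_\ell+\beta Y_{\ell+1}(P_\ell),
\end{aligned}\tag{B.4}
$$

*and $\widehat{P_\ell}(\tau)\le\rho_1\tau$, $\widehat{Y_\ell}(\tau)\le2\tau$, $\widehat{\Psi_\ell}(\tau)\le C$. Each $g_\ell+\beta\psi_\ell$ is $\frac12$-strongly convex in $y$. The maps $r_\ell,T_\ell,\psi_\ell,Z_\ell$ have majorants $P_\ell,P_\ell,\Psi_\ell,Y_\ell$, respectively.*

**Lemma B.2 (Propagation of errors).** *Let $e_\ell=\sum_{k<\ell}[t^k]\widehat{R_\ell}$. For every point $x$ and covector $w\ne0$, both $\|\tilde Z_2^n(x)-Z_2(x)\|$ and $\|\tilde Z_2^{n*}(x,w)-DZ_2(x)^\top w\|/\|w\|$ are at most*

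$$
C(1+\|x\|)(C\beta)^n+C\sum_{\ell=2}^L(C\beta)^{\ell-2}e_\ell.
$$

## C Convergence theory proofs

### C.1 Proof of Lemma B.1 and Theorem 3.1(i)

Give the domain of $\Phi_\ell$ the norm $\|(y,\bar s)\|_\gamma=(1-\gamma)\|y\|+\gamma\|\bar s\|$, which is at least $\gamma\|(y,\bar s)\|$. Since $I\preceq\nabla^2_{yy}g_\ell\preceq\gamma^{-1}I$ and $\|\nabla^2_{y\bar s}g_\ell\|\le1$, we have $\|D\Phi_\ell\|\le1$ in this norm. By Assumption 3.2, $A^0$ is then a majorant of $\Phi_\ell$, and so is $A_\ell$. Likewise, $H_\ell$ is a majorant of $h_\ell$.

We use backward induction on $\ell$ and omit this index.

**The series.** By (B.1) and (B.3), $\widehat\Psi(\tau)\le\widehat H(3\tau)\le C$. Iterate the equation for $P$ in (B.4), starting from $\rho t$. The iterates increase coefficientwise, because $A\succeq t$ and the right side is monotone. If $\widehat P(\tau)\le\rho_1\tau$, then $\widehat V(\tau)\le(\rho_1-2\nu)\tau$. The transform of the next iterate at $\tau$ is then at most

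$$
(1+\nu)(\rho_1-2\nu)\tau+\gamma\beta(\widehat\Psi)'(Q\rho_1\tau)\le(\rho_1-\nu)\tau+C\beta\le\rho_1\tau
$$

for small $\beta$, by (B.2). The iterates therefore converge coefficientwise to a solution with the same bound. Finally, $\widehat Y(\tau)\le\tau+2\beta\tau\le2\tau$.

**The reactions.** By induction, $\Psi$ is a majorant of $\psi$. Hence $\|\nabla^2_{yy}\psi\|\le\Psi''(0)\le C$. Take $\beta$ so small that $\beta\Psi''(0)\le\frac14$. This gives strong convexity. The implicit function theorem shows that $r$ is $C^1$, and differentiating the resulting formula for $Dr$ gives the remaining derivatives.

Fix a point, and put $a_k=\|D_\circ^{k-1}Dr\|/k!$ there and $p_k=[t^k]P$. Suppose $k$ is the first index with $a_k>p_k$. Let $P^*$ be $P$ with $p_k$ replaced by $a_k$. At this point and through order $k$, $P^*$ majorizes $r$ and $T$, and $(1-\gamma)P^*+\gamma\rho t$ majorizes $T$ in the norm $\|\cdot\|_\gamma$. Applying the chain rule to (2.3) and comparing with (B.4) gives

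$$
a_k\le p_k+\big((1-\gamma)A'(0)+\gamma\beta\Psi''(0)\big)(a_k-p_k).
$$

The bracket is at most $(1-\gamma)(1+\nu)+\gamma/4<1$, a contradiction. So $P$ majorizes $r$ and $T$, and (2.1) shows that $Y$ majorizes $Z$.

Theorem 3.1(i) follows by taking $R_\ell=0$, since $[t^k]Y_\ell\le2\tau^{1-k}Q^{k(k-1)/2}$. ∎

### C.2 Proof of Lemma B.2

**The basic routines.** Regard the unused value routine of $h_\ell$ as exact. Then $\tilde h_\ell$ has type $(H_\ell,\int_0^tR_\ell)$.

For $\tilde\Phi_\ell$, measure $a=\langle x\rangle$ in $\|\cdot\|_\gamma$. The value error is at most $\gamma R_\ell(a/\gamma)$. The dual of $\|\cdot\|_\gamma$ is at most $\gamma^{-1}$ times the sum norm, so the computation in Lemma A.1(ii) bounds the adjoint error by $R_\ell'(a/\gamma)|w|$. Adding these errors to the bounds given by $A^0$ shows that $\tilde\Phi_\ell$ has type $(A_\ell,\gamma R_\ell(t/\gamma))$.

**An invariant ball.** Choose $B=C(1+\|x\|)\ge\|x\|$ so that

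$$
(1-\rho)B\ge M+R_\ell(0)+\beta\Psi_\ell'(0)\quad\text{for all }\ell.
$$

We work on the balls of radius $B$. By (2.3), $\|r_\ell\|\le B$ there. Hence $T_\ell$ maps one ball into the next, and $\|Z_\ell\|\le B$. The base points computed in Algorithm 2 also stay in these balls. Indeed, by induction together with the types established next,

$$
\|\tilde y_{i+1}\|\le(1-\gamma)B+\gamma\big(\rho B+M+R_\ell(0)+\beta\Psi_\ell'(0)\big)\le B.
$$

**The error series.** The zero implementations $\tilde r_\ell^0$ and $\tilde Z_\ell^0$ have types $(P_\ell,B+P_\ell)$ and $(Y_\ell,B+Y_\ell)$. By (2.3), each $\tilde y_i$ is an implementation of $r_\ell$. Lemma A.1 and (B.4) show inductively that $\tilde r^n_\ell$ and $\tilde Z^n_\ell$ have types $(P_\ell,E^n_{r,\ell})$ and $(Y_\ell,E^n_{Z,\ell})$, where

$$
\begin{aligned}
E_\psi&=H_\ell'(t+Y_{\ell+1})E^n_{Z,\ell+1}+\big(\textstyle\int_0R_\ell\big)(t+Y_{\ell+1}),\\
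E_{i+1}&=(1-\gamma)A_\ell'(V_\ell)E_i+\gamma R_\ell(V_\ell/\gamma)+\gamma\beta\big(\Psi_\ell''(P_\ell)E^n_{r,\ell}+E_\psi'(P_\ell)\big),\\
E^{n+1}_{Z,\ell}&=E^{n+1}_{r,\ell}+\beta\big(Y_{\ell+1}'(P_\ell)E^n_{r,\ell}+E^n_{Z,\ell+1}(P_\ell)\big).
\end{aligned}\tag{C.1}
$$

Here $E_0=E^n_{r,\ell}$ and $E^{n+1}_{r,\ell}=E_m$, and all errors at level $L+1$ are zero.

We need only the coefficients of degrees 0 and 1 of $E^n_{Z,2}$. In (C.1), the coefficients of degree below $\ell$ of $E^{n+1}_{r,\ell}$ and $E^{n+1}_{Z,\ell}$ involve only degrees below $\ell$ of $R_\ell$ and $E^n_{r,\ell}$, and degrees below $\ell+1$ of $E^n_{Z,\ell+1}$. We may therefore delete the terms of degree at least $\ell$ from the two explicit occurrences of $R_\ell$ in (C.1), keeping all majorants unchanged. The two coefficients we need are not affected.

**Contraction.** Put $\tau_0=\tau/Q$ and $\|U\|_0=\widehat U(\tau_0)$. By convexity, $\|P_\ell\|_0\le\rho_1\tau_0$ and $\|V_\ell\|_0\le\tau_0$. From (B.1)–(B.3),

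$$
\begin{aligned}
\|A_\ell'(V_\ell)\|_0&\le1+\nu,&\|\Psi_\ell''(P_\ell)\|_0&\le Q(\widehat{\Psi_\ell})''(Q\rho_1\tau)\le C,\\
\|H_\ell'(t+Y_{\ell+1})\|_0&\le C,&\|Y_{\ell+1}'(P_\ell)\|_0&\le(\widehat{Y_{\ell+1}})'(\rho_1\tau)\le C.
\end{aligned}
$$

The term that loses a derivative satisfies

$$
\|E_\psi'(P_\ell)\|_0\le(\widehat{E_\psi})'(Q\rho_1\tau_0)\le C\|E_\psi\|_0.
$$

Each term containing the truncated $R_\ell$ has norm at most $e_\ell$. Let $u^n_\ell=\max\{\|E^n_{r,\ell}\|_0,\|E^n_{Z,\ell}\|_0\}$. Since $(1-\gamma)(1+\nu)\le1-\gamma/2$,

$$
\|E_{i+1}\|_0\le(1-\gamma/2)\|E_i\|_0+C\beta(u^n_\ell+u^n_{\ell+1})+Ce_\ell.
$$

As $(1-\gamma/2)^m\le\beta$, there is a constant $C_1$ such that, with $\kappa=C_1\beta$,

$$
u^{n+1}_\ell\le\kappa(u^n_\ell+u^n_{\ell+1})+C_1e_\ell.
$$

For $\kappa\le\frac12$, induction on $n$ gives

$$
u^n_\ell\le(2\kappa)^n(B+2\tau)+2C_1\sum_{j\ge\ell}(2\kappa)^{j-\ell}e_j.
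$$

The two required coefficients are at most $u^n_2/\tau_0$. ∎

### C.3 Proof of the upper bounds in Theorem 3.2

By (2.2) and Assumption 3.3, two problems with the same $f_1$ satisfy

$$
\|\nabla F-\nabla\bar F\|\le C\big(\|Z_2-\bar Z_2\|+\|DZ_2-D\bar Z_2\|\big).
$$

If they agree through level $N$, then $\tilde Z_2^{N-1}$, built from exact gradients, is the same for both. Applying Lemma B.2 to each proves (3.2).

Now suppose they differ only at level $\ell$, by at most $\delta$. Let $K$ be the largest integer with $\delta_K:=q^{-K^2/2}\ge\delta$. Run Algorithm 2 with the exact gradients of the second problem. By Lemma D.1(i) below, these are gradient routines for the first problem, with error $R^K$ at level $\ell$ and zero elsewhere. For small $\delta$, (D.2) gives $\widehat{R^K}(1)\le\nu/3$.

Apply Lemma B.2 to both problems and let $n\to\infty$. This gives $\mathcal E_\ell(\delta)\le C(C\beta)^{\ell-2}e_\ell$. Now use (D.2), with $Q$ chosen so that $\eta'<\min\{\eta,1-\theta\}/2$. We have $\delta_K=\delta^{1+o(1)}$ and $\lambda_K=\lambda+O(1/K)$, uniformly in $\ell$. The upper bound in (3.1) follows for small $\delta$. ∎

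### C.4 Proof of Theorem 3.3

**Accuracy of one estimate.** At a point $x$, take the least positive integers $n$ and $K$ with

$$
C(1+\|x\|)(C\beta)^n\le\epsilon,\qquad C\,\widehat{R^K}(1)\le\epsilon,
$$

where $C$ is sufficiently large. If $Q$ is close enough to $1/\rho$, (D.2) gives

$$
K^3\delta_K^{-2}\le C\epsilon^{-2/(1-\theta)-\eta/4}=C\epsilon^{-2-2/p-\eta/4}.\tag{C.2}
$$

Discarding the levels below $N=n+1$ is equivalent to replacing them by $g_j=\frac12\|y\|^2$ and $h_j=0$. By (3.2), this changes $\nabla F(x)$ by at most $\epsilon/24$.

Consider the resulting $N$-level problem. Suppose every call to Algorithm 1 has error $R^K$, and the averaged gradient of $f_1$ has error at most $\delta_K$. Then Lemma B.2 and Assumption 3.3 bound the further error in Step 2 by $\epsilon/24$. The lemma applies on this event because its proof uses the error bounds only at the calls actually made.

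**Cost of one estimate.** Let $\mathcal N_n$ bound the number of calls to Algorithm 1 made by any routine of $\tilde r^n_\ell$ or $\tilde Z^n_\ell$. The value routine of $\tilde y_i$ makes $O((i+1)(\mathcal N_n+1))$ calls, and its adjoint routine makes $O((i+1)^2(\mathcal N_n+1))$. Hence we may take $\mathcal N_n=(Cm^2)^n$. Each decrease of the index $n$ adds at most one jet variable, so all jets have order at most $n$.

Choose

$$
b=\big\lceil C\,\mathcal N_n2^nKN(1+\sigma^2)\delta_K^{-2}\big\rceil.
$$

By Lemma D.1(ii), Chebyshev's inequality for $f_1$, and a union bound, the event above has probability at least $3/4$. The number of oracle calls is at most

$$
b\big(1+\mathcal N_n2^n(K+1)^2\big)\le C(Cm^4)^nK^3(1+\sigma^2)\delta_K^{-2}.
$$

Since $m=O(\log(1/\beta))$, the ratio $\log(Cm^4)/\log(1/(C\beta))$ is at most $\eta/4$ for small $\beta$. By (C.2), one estimate therefore costs

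$$
O\big((1+\|x\|)^{\eta/4}\epsilon^{-2-2/p-\eta/2}\big).\tag{C.3}
$$

**The outer iteration.** If more than half of the estimates are within $\epsilon/12$ of $\nabla F(x^i)$, then $\|\tilde g^i-\nabla F(x^i)\|\le\epsilon/4$. By Hoeffding's inequality, this fails at iteration $i$ with probability at most $\zeta/(i+2)^2$. Suppose it never fails.

The returned point is then $\epsilon$-stationary. At every earlier iteration, $\|\nabla F(x^i)\|\ge\epsilon/2$ and

$$
F(x^i)-F(x^{i+1})\ge\frac{\|\nabla F(x^i)\|^2-\|\tilde g^i-\nabla F(x^i)\|^2}{2L_F}\ge\frac{3\|\nabla F(x^i)\|^2}{8L_F}.
$$

So there are $O(\epsilon^{-2})$ iterations, and $O(\log(2/\epsilon))$ if $F$ is strongly convex. Also $\|x^{i+1}-x^i\|\le3\|\nabla F(x^i)\|^2/(L_F\epsilon)$, which gives $\|x^i\|\le8\Delta/\epsilon$. Multiplying (C.3) by the numbers of iterations and repetitions proves the theorem. ∎

## D Bounds on bias, variance and inexactness

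Let $\delta_K=q^{-K^2/2}$. We write $\Gamma_K$ for a factor of the form $(K+1)^{CK}$, so that $\Gamma_K=\delta_K^{-o(1)}$. With a sufficiently large such factor, define

$$
R^K(t)=\Gamma_K\delta_K\sum_{k=0}^Kq^{Kk}t^k+2\sum_{k>K}\mu_kt^k.\tag{D.1}
$$

**Lemma D.1.** *Let $\phi$ be one of the functions $g_\ell,h_\ell$.*

(i) *If $\bar\phi$ satisfies the same derivative bounds and $\|\nabla\bar\phi-\nabla\phi\|\le\delta_K$ everywhere, then exact evaluation of $\nabla\bar\phi$ is a gradient routine for $\phi$ with error $R^K$.*

(ii) *Suppose $\phi$ has at most $N$ blocks. A call to Algorithm 1 on a jet of order $j$ uses at most $2^j(K+1)^2b$ samples. Conditionally on the past, it has error $R^K$ except with probability at most $2^j(K+1)N(1+\sigma^2)/(b\delta_K^2)$.*

(iii) *For $2\le\ell\le\infty$, with $\lambda_K=\min\{1,\ell/(\theta K)\}$ and $\eta'=\log(1/(Q\rho))/\log q$,*

$$
\sum_{k<\ell}[t^k]\widehat{R^K}\le\Gamma_K\,\delta_K^{\,1-\theta\lambda_K(2-\lambda_K)-\eta'}.\tag{D.2}
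$$

**Proof.** The absolute values of the coefficients of the $i$th Lagrange polynomial sum to $\binom{K+1}{i+1}$. Hence $\sum_i|a_{ki}|\le2^{K+1}$.

Let $v$ be a follower direction with $\|v\|\le1$. On $[0,Kq^{-K}]$, the function $t\mapsto\nabla\phi(x_\emptyset+tv)$ differs from its Taylor polynomial of degree $K$ by at most

$$
\mu_{K+1}(Kq^{-K})^{K+1}\le\Gamma_K\delta_K.
$$

Interpolation is exact on that polynomial. So for $1\le k\le K$, the quantity $q^{Kk}\sum_ia_{ki}\nabla\phi(x_\emptyset+iq^{-K}v)$ is within $\Gamma_Kq^{Kk}\delta_K$ of $D_\circ^k\nabla\phi[v,\dots,v]/k!$.

For a symmetric $k$-linear map $\mathcal T$, unit vectors $v_i$ and $v=\frac1k\sum_i\varepsilon_iv_i$, polarization gives

$$
k^k\,\mathbb E\big[\varepsilon_1\cdots\varepsilon_k\,\mathcal T[v,\dots,v]\big]=k!\,\mathcal T[v_1,\dots,v_k].
$$

Therefore, for fixed $v_1,\dots,v_k$,

$$
\big\|\mathbb E\mathcal D-D_\circ^k\nabla\phi(x_\emptyset)[v_1,\dots,v_k]\big\|\le\Gamma_Kq^{Kk}\delta_K.\tag{D.3}
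$$

(i) The values of $\mathbb E\mathcal D$ for $\phi$ and $\bar\phi$ differ by at most $\Gamma_Kq^{Kk}\delta_K$. By (D.3), a bound of the same form holds for $\|D_\circ^k\nabla(\phi-\bar\phi)\|$ when $k\le K$. For $k>K$, this norm is at most $2k!\mu_k$. Taylor expansion on a jet gives the claim.

(ii) The coefficient of $\nabla\phi(x)$ indexed by $S\neq\emptyset$ is

$$
\sum_k\ \sum_{\{J_1,\dots,J_k\}}D_\circ^k\nabla\phi(x_\emptyset)[x_{J_1},\dots,x_{J_k}],
$$

where the inner sum runs over partitions of $S$. The corresponding coefficient of $\langle x\rangle^k$ is $k!\,W_{S,k}$. The omitted terms with $k>K$ are thus covered by the second sum in (D.1). For $k\le K$, (D.3) shows that $W_{S,k}\bar{\mathcal D}_{S,k}$ estimates the inner sum with bias at most $W_{S,k}\Gamma_Kq^{Kk}\delta_K$.

For $k\ge1$ we have $\sum_ia_{ki}=0$, and $\nabla\phi$ is $M^2$-Lipschitz along follower directions. Hence $\mathbb E\|\mathcal D\|_2^2\le\Gamma_Kq^{2Kk}(1+\sigma^2)$. The sum norm is at most $\sqrt N$ times the Euclidean norm. By Chebyshev's inequality, $\bar{\mathcal D}_{S,k}$ deviates from its mean by more than $\Gamma_Kq^{Kk}\delta_K$ with probability at most $N(1+\sigma^2)/(b\delta_K^2)$. The same holds for $\tilde G_\emptyset$ with $k=0$. A union bound over $S$ and $k$ gives the claim.

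(iii) For $k\le K$, we have $Q^{-k^2/2}\le\rho^{k^2/2}\delta_K^{-\eta'}$. Since $\rho=q^{-1/\theta}$, the $k$th term is at most

$$
\Gamma_K\,\delta_K^{1-\eta'}q^{Kk-k^2/(2\theta)}.
$$

Over $0\le k\le\ell$, the last factor is largest at $k=\lambda_K\theta K$, where it equals $\delta_K^{-\theta\lambda_K(2-\lambda_K)}$. Terms with $k>K$ occur only if $\ell>K$. They sum to at most

$$
\sum_{k>K}C^k(q/Q)^{k^2/2}\le\Gamma_K(q/Q)^{K^2/2},
$$

which is at most $\Gamma_K$ times the term with $k=K$. ∎

## E Hard instances

### E.1 Proof of Theorem 3.1(ii)

Take scalar variables and depth $L=n$. Let $g_\ell=\frac12(x_\ell-\rho x_{\ell-1})^2$ for all followers, $h_\ell=-(x_{\ell+1}-\rho x_\ell)$ for $\ell<n$, and $h_n=-u_n(x_n)$, where

$$
u_n(y)=a\sin^n(q^ny),\qquad a=n^{-1}e^{-n}q^{-n(n+3)/2}.
$$

We have $|u_n^{(k+1)}|\le a(nq^n)^{k+1}$. Since $n^k\le e^nk!$ and $nk\le\frac{n(n+1)}2+\frac{k(k-1)}2$, this is at most $k!\,q^{k(k-1)/2}$. The problem is therefore fully regular and satisfies Assumptions 3.1–3.2.

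Suppose that no follower ever has two optimal reactions. Put $u_{\ell-1}(x)=r_\ell(x)-\rho x$, where $x=x_{\ell-1}$. We show by backward induction that $u_\ell$ is continuous, grows at most linearly, and is smooth near zero with

$$
u_\ell(y)=c_\ell y^\ell/\ell!+O(y^{\ell+1}).
$$

This holds for $\ell=n$, with $c_n=a\,n!\,q^{n^2}$.

Level $\ell$ minimizes $\Theta(y)-\rho xy$, where $\Theta(y)=\frac12y^2-\beta u_\ell(y)$. A minimizer exists by coercivity, and uniqueness makes $r_\ell$ continuous. Comparison with $y=\rho x$ gives $r_\ell(x)=\rho x+O(1+|x|^{1/2})$, so $r_\ell$ is onto. Thus $\Theta$ has a supporting line at every point and is convex.

If $\ell\ge3$, then $\Theta'(0)=0$ and $\Theta''(0)=1$. For small $x$, the smooth local solution of $\Theta'(y)=\rho x$ is therefore the global minimizer. It satisfies $r_\ell(x)=\rho x+O(x^2)$ and $u_{\ell-1}(x)=\beta u_\ell'(r_\ell(x))$. This completes the induction, with $c_{\ell-1}=\beta\rho^{\ell-1}c_\ell$.

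At $\ell=2$, convexity requires $\beta c_2\le1$. However,

$$
\beta c_2=\beta^{n-1}\rho^{n(n-1)/2-1}c_n\ge\beta^{n-1}(n-1)!\,(eq)^{-n}(q\rho)^{n(n-1)/2},
$$

which tends to infinity when $q\rho\ge1$. This is a contradiction for large $n$. ∎

### E.2 Proof of the lower bound in Theorem 3.2

Fix integers $K\ge1$ and $0\le k\le\ell-2$, and any $L\ge\ell$. With $\omega=q^K$, let

$$
u(y)=\frac{q^{-(K+1)^2/2}}{2\omega}\cos\Big(\omega y-\frac{(k+1)\pi}2\Big).
$$

Take scalar variables, $g_2=\frac12x_2^2$, $g_j=\frac12(x_j-\rho x_{j-1})^2$ for $j\ge3$, and

$$
h_j=\begin{cases}
-\sin(x_j)\sin(x_{j+1}-\rho x_j),&2\le j<\ell-k,\\
-(x_{j+1}-\rho x_j),&\ell-k\le j<\ell,\\
-\sin(\rho^{\ell-1}x_1)\,u(x_\ell),&j=\ell,\\
0,&j>\ell.
\end{cases}\tag{E.1}
$$

Recall that $\rho^{\ell-1}x_1$ is a block of $s_\ell$. Hence

$$
\|D^i\nabla h_\ell\|\le2^iq^{Ki-(K+1)^2/2}\le2^iq^{i(i-1)/2},\qquad\|\nabla h_\ell\|\le\delta_K.
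$$

The other $h_j$ satisfy $\|D^i\nabla h_j\|\le3^{i+1}$. The problem is fully regular, so Theorem 3.1(i) gives smooth reactions and $|r_2''|\le C_2$ for a constant $C_2\ge1$.

When $x_1=0$, all $\psi_j$ vanish, $r_2=0$, and $r_j=\rho x_{j-1}$ for $j\ge3$. Let a dot denote the derivative in $x_1$ at $x_1=0$. Differentiating the optimality condition gives

$$
\dot r_j(x)=-\beta\,\dot\psi_j'(\rho x),
$$

where $x=x_{j-1}$ for $j\ge3$ and $x=0$ for $j=2$. The first three cases of (E.1), taken from the deepest upward, yield

$$
\dot r_\ell(x)=\beta\rho^{\ell-1}u'(\rho x),\qquad\dot r_j(x)=\beta\,\dot r_{j+1}'(\rho x),\qquad\dot r_j(0)=\beta\,\dot r_{j+1}(0).
$$

Consequently,

$$
\chi:=r_2'(0)=\tfrac12(\beta\rho)^{\ell-1}\rho^{k(k+1)/2}q^{Kk-(K+1)^2/2}.\tag{E.2}
$$

Let $K$ be the least integer with $\delta_K\le\delta$, and take $k=\min\{\ell-2,\lfloor\theta K\rfloor\}=\lambda\theta K+O(1)$. Then

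$$
\chi=(\beta\rho)^{\ell-1}\delta^{\,1-\theta\lambda(2-\lambda)}e^{O(K)},
$$

uniformly in $\ell$ and $\beta$. Take $f_1=x_2$ and compare with the problem in which $h_\ell=0$, where $F\equiv0$. This gives $\mathcal E_\ell(\delta)\ge\chi$, and $e^{O(K)}=\delta^{o(1)}$. ∎

### E.3 Proof of Theorem 3.4

Use (E.1) with $k=\lfloor\theta K\rfloor$ and $\ell=k+2$. For fixed $\beta$, (E.2) gives $\chi=\delta_K^{1-\theta}e^{O(K)}$. Let $\Lambda$ be a large constant, and take the largest $K$ with $\chi\ge\Lambda\epsilon$. Scale $u$ down so that $\chi=\Lambda\epsilon$. Then

$$
\delta_K=\epsilon^{1+1/p+o(1)},\qquad\ell=(1+o(1))\ell_*(\epsilon).
$$

**Part (ii).** Let $f_1=\frac12x_1^2+x_2/(2C_2)$ and $\Lambda\ge6C_2$. Then $\frac12\le F''\le\frac32$ and $F'(0)\ge3\epsilon$, so no point of $[-\epsilon,\epsilon]$ is $\epsilon$-stationary. If $h_\ell$ is replaced by zero, the $\epsilon$-stationary points are exactly that interval. Both problems have initial gap at most 1 for small $\epsilon$.

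Make all oracles exact, except for independent $N(0,\sigma^2/2)$ noise in the leader and $x_\ell$ components of $\nabla h_\ell$. Each call to $h_\ell$ contributes at most $\delta_K^2/\sigma^2$ to the relative entropy between the two transcripts, and other calls contribute nothing.

A successful algorithm outputs a point of $[-\epsilon,\epsilon]$ with probability at least $2/3$ on one problem and at most $1/3$ on the other. By the chain rule and the data-processing inequality for relative entropy, its expected number of calls to $h_\ell$ is at least

$$
\tfrac13(\log2)\,\sigma^2\delta_K^{-2}=\epsilon^{-2-2/p+o(1)}.
$$

**Part (i).** We use the following result, which strengthens the construction of [5].

**Proposition E.1 (Pan and Yang [4, Proposition 4.1]).** *There are numerical constants $c_0,\epsilon_0>0$ and $C_0\ge1$ with the following property. For $0<\epsilon<\epsilon_0$ and $0<\varpi\le\frac12$, there are a dimension $d$ and a random pair of functions $U,V:\mathbb R^d\to\mathbb R$, with $C_0$-Lipschitz gradients, such that*

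$$
|V|\le C_0\epsilon^2,\qquad\|\nabla V\|\le C_0\epsilon,\qquad(U-V)(0)-\inf(U-V)\le\tfrac14.
$$

*Consider the oracle that returns $\big(\nabla U(x),\frac\xi\varpi V(x),\frac\xi\varpi\nabla V(x)\big)$, with a fresh $\xi\sim\mathrm{Bernoulli}(\varpi)$ at each call. The output of any randomized algorithm making at most $c_0\epsilon^{-2}/\varpi$ calls satisfies $\|\nabla(U-V)\|\ge2\epsilon$ with probability at least $3/4$.*

Take $\varpi=\delta_K^2/\sigma^2$, and choose $\Lambda$ so that also $\Lambda^2\ge2C_2C_0^2$. Let the leader choose $x\in\mathbb R^d$. Substitute $V(x)/\chi$ for $x_1$ in $h_\ell$, and set $f_1=U(x)-x_2$.

The substituted function has gradient of norm at most $C_0/\Lambda\le1$. Assumption 3.2 involves at most one leader derivative, so it still holds, and so does $\|\nabla h_\ell\|\le\delta_K$. Assumptions 3.1 and 3.3 are immediate.

The reduced objective is $F=U-r_2(V/\chi)$, with $r_2$ the scalar reaction from Section E.2. Thus $\nabla F=\nabla U-\alpha\nabla V$, where $\alpha=r_2'(V/\chi)/\chi$. Since $r_2'(0)=\chi$ and $|r_2''|\le C_2$,

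$$
|\alpha-1|\le\frac{C_2C_0}{\Lambda^2}\le\frac1{2C_0},\qquad\|\nabla\alpha\|\le\frac1{2C_0\epsilon}.
$$

It follows that $\|\nabla F-\nabla(U-V)\|\le\epsilon/2$ and that $\nabla F$ is $(3C_0+1)$-Lipschitz. Because $r_2(0)=0$, we also have $|F-(U-V)|\le C_0\epsilon^2$. Assumption 3.4 therefore holds with $\Delta=1$ for small $\epsilon$.

Let the oracle for $h_\ell$ return $(\xi/\varpi)\nabla h_\ell$, and let all other oracles be exact. This estimate is unbiased, with variance at most $\delta_K^2/\varpi=\sigma^2$. The gradient $\nabla h_\ell$ is a known function of $(V(x),\nabla V(x),x_\ell)$, and it vanishes when the first two arguments vanish. Hence each call to any of our oracles can be simulated with at most one call to the oracle of Proposition E.1.

An algorithm making at most

$$
c_0\sigma^2\epsilon^{-2}\delta_K^{-2}=\epsilon^{-4-2/p+o(1)}
$$

calls therefore returns a point with $\|\nabla F\|\ge3\epsilon/2$ with probability at least $3/4$, for some realization of $(U,V)$. ∎

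## References

[1] T. Giovannelli, G. D. Kent, and L. N. Vicente. A stochastic gradient method for trilevel optimization. arXiv:2505.06805, 2025.

[2] Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[3] L. Chen et al. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025.

[4] L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

[5] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199:165–214, 2023.

[6] R. Sato, M. Tanaka, and A. Takeda. A gradient method for multilevel optimization. *Adv. Neural Inf. Process. Syst.*, 34:7522–7533, 2021.

[7] Y. Gu and X. Chen. Towards differentiable multilevel optimization: A gradient-based approach. arXiv:2410.11312, 2024.

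[8] X. Wang and S. Ma. Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670, 2026.

[9] P. Krusell and A. A. Smith. Consumption–savings decisions with quasi-geometric discounting. *Econometrica*, 71:365–375, 2003.

[10] L. Maliar and S. Maliar. Ruling out multiplicity of smooth equilibria in dynamic games: A hyperbolic discounting example. *Dyn. Games Appl.*, 6:243–261, 2016.

[11] K. L. Judd. Existence, uniqueness, and computational theory for time consistent equilibria: A hyperbolic discounting example. Working paper, 2004.

[12] T. Kato and J. B. McLeod. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. *Bull. Amer. Math. Soc.*, 77:891–937, 1971.

[13] J.-P. Ramis. About the growth of entire functions solutions of linear algebraic $q$-difference equations. *Ann. Fac. Sci. Toulouse Math.*, 1:53–94, 1992.

[14] A. Griewank and A. Walther. *Evaluating Derivatives*. SIAM, 2nd edition, 2008.
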